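# Steepest Descent Flows for Set-valued Vector Variational Inequalities: Existence and Nonexistence with Applications to Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Konnov's scalarization replaces a vector variational inequality with set-valued components $T_1,\dots,T_n$ on a closed convex set $K$ by a scalar one, governed by their convex hull $T_0$. In this paper, we study the steepest descent flow $\dot x=-(T_0(x)+N_K(x))^\circ$ for monotone components. In every real Hilbert space, global trajectories exist if $T_j=\partial g_j+B_j$, where $g_j$ is continuous and convex, and $B_j$ is monotone, convex-valued, demiclosed, bounded on bounded sets and almost cyclically monotone on small balls. Extended-valued convex criteria are allowed if convergence of one criterion forces convergence of all. No compactness is needed. Neither of the two structural conditions can be dropped: the flow may have no local trajectory for two everywhere defined, maximal and strongly monotone mappings on $\mathbb R^6$, or for two lower semicontinuous strongly convex functions on $\mathbb R^4$. The existence theorem is then applied to error bounds, under strong monotonicity of the separate components or a Łojasiewicz inequality.

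**Keywords** Vector variational inequalities · Set-valued mappings · Scalarization · Steepest descent flows · Gap functions · Error bounds

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [1]. For set-valued mappings, Yang and Yao [2] constructed gap functions, and Konnov [3] reduced the problem to one scalar variational inequality in which no weights are fixed. Li and Mastroeni [4] compared the resulting gap functions and derived error bounds. Their bounds for the vector problem assume that Konnov's mapping, or the union of the components, is strongly monotone, which forces the solution to be unique. When only the separate components are monotone, Konnov's mapping is in general not monotone. It is then natural to ask how much of the theory of monotone operators survives.

Let $H$ be a real Hilbert space and let $K\subseteq H$ be nonempty, closed and convex, with indicator function $\iota_K$ and normal cone $N_K$. We write $C^\circ$ for the element of least norm of a nonempty closed convex set $C$. Let $T_1,\dots,T_n:K\to2^H$ have nonempty, convex and weakly compact values, and put $T_0(x)=\operatorname{conv}\bigcup_jT_j(x)$. We deal with the following two problems.

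*Vector Variational Inequality* (VVI): Find $x^*\in K$ and $t_j^*\in T_j(x^*)$ such that
$$\max_{1\le j\le n}\langle t_j^*,y-x^*\rangle\ge0,\quad\forall y\in K.$$

*Steepest Descent Flow* (SDF): Given $x_0\in K$, find an absolutely continuous curve in $K$ such that
$$\dot x(t)=-\big(T_0(x(t))+N_K(x(t))\big)^\circ\ \text{ a.e.},\qquad x(0)=x_0 .$$

We denote by $S$ the solution set of VVI. By [3], it is the set of rest points of SDF. Least norm implies $\langle t_j,\dot x\rangle\le-\|\dot x\|^2$ for all $j$ and all $t_j\in T_j(x)$. Thus SDF improves all criteria at once, which a flow with fixed weights need not do.

For one maximal monotone operator, SDF is solved by the theory of Kōmura [5] and Brezis [6, Theorem 3.1]. For several objective functions, the velocity is the direction of Fliege and Svaiter [7], and related dynamics were studied by Henry [8] and Cornet [9]. Even for smooth data, this direction may be only Hölder continuous [10]. Attouch and Goudou [11] treated smooth convex objectives. Attouch, Garrigos and Goudou [12] analyzed the trajectories for continuous convex objectives in Hilbert spaces, and proved their existence in finite dimensions. To our knowledge, existence has remained open for nonsmooth objectives in infinite dimensions, for extended-valued objectives, and for general monotone components.

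This paper addresses these three cases. In Sects. 2 and 3, we prove an existence theorem with the right differentiability and decreasing speed familiar from the scalar theory. It covers all continuous convex objectives in every Hilbert space, as well as classes of nonpotential mappings and extended-valued objectives. In Sect. 4, we show that the unrestricted vector versions of the theorems of Kōmura and Brezis are false, already for two criteria in finite dimensions. Section 5 gives applications to error bounds. Uniqueness of trajectories is not claimed.

## 2 A Gap Function and a Proximal Step via Scalarization

We first fix a setting which includes extended-valued criteria. Throughout Sects. 2 and 3, we assume the following.

**(H)** The functions $f_j:H\to\mathbb R\cup\{+\infty\}$, $j=1,\dots,n$, are convex and lower semicontinuous (lsc), the set $D=\bigcap_j\operatorname{dom}f_j$ is nonempty, and $K=\overline D$. The mappings $B_j:K\to2^H$ have nonempty closed convex values, are bounded on bounded sets, and are demiclosed, i.e., their graphs are sequentially closed for the norm $\times$ weak topology. For some $\alpha\ge0$,
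$$\langle b-b',x-x'\rangle\ge\alpha\|x-x'\|^2,\quad\forall b\in B_j(x),\ b'\in B_j(x').$$

For $x\in D$ and $y\in H$, set
$$F_j(x,y)=f_j(y)-f_j(x)+\max_{b\in B_j(x)}\langle b,y-x\rangle,\qquad F=\max_jF_j .$$
Each $F_j(x,\cdot)$ is convex and weakly lsc, and has a continuous affine minorant. For $y\in D$, the function $F_j(\cdot,y)$ is upper semicontinuous on $D$, and
$$F_j(x,x)=0,\qquad F_j(x,y)+F_j(y,x)\le-\alpha\|x-y\|^2. \tag{1}$$
We define
$$M(x)=\{\xi\in H:\langle\xi,y-x\rangle\le F(x,y),\ \forall y\in D\},\qquad r(x)=d(0,M(x)),$$
where $r(x)=+\infty$ if the closed convex set $M(x)$ is empty. The basic case is
$$f_j=g_j+\iota_K,\qquad T_j=\partial g_j+B_j,\qquad g_j:H\to\mathbb R\ \text{continuous and convex}. \tag{2}$$
Here the subdifferential rules for sums and maxima give $M=T_0+N_K$. Hence $r$ is finite on $K$ and vanishes exactly on $S$, so it is a gap function for VVI.

**Definition 2.1** The functions $f_1,\dots,f_n$ are said to be *linked* if, whenever $z_k\to z$, $\sup_{k,j}f_j(z_k)<\infty$ and $f_i(z_k)\to f_i(z)$ for one $i$, we have $f_j(z_k)\to f_j(z)$ for every $j$.

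**Definition 2.2** A mapping $B:K\to2^H$ is said to be *vortex-free* if, for all $x\in K$ and $\varepsilon>0$, there is $\delta>0$ such that
$$\sum_{k=1}^N\langle b_k,z_k-z_{k-1}\rangle\ge-\varepsilon\sum_{k=1}^N\|z_k-z_{k-1}\| \tag{3}$$
for every closed chain $z_0,\dots,z_N=z_0$ in $K$ within distance $\delta$ of $x$, and all $b_k\in B(z_k)$.

**Proposition 2.1** *The following statements hold:*

(i) *The functions $f_j=f+g_j$ are linked if $f$ is proper, convex and lsc and the $g_j$ are continuous and convex.*

(ii) *Closed nonnegative quadratic forms with a common domain are linked.*

(iii) *Restrictions of convex subdifferentials, continuous single-valued mappings, and monotone mappings in $\mathbb R^d$ whose graph is a finite union of polyhedra are vortex-free. So are finite sums of vortex-free mappings.*

*Proof* Statement (i) is immediate. In (ii), the form norms are equivalent Hilbert norms, by the closed graph theorem. A sequence as in Definition 2.1 converges weakly in the form domain. Convergence of one form makes the convergence strong.

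In (iii), subdifferentials satisfy (3) with $\varepsilon=0$. For continuous $B$, subtract $\sum_k\langle B(x),z_k-z_{k-1}\rangle=0$ from the left side of (3). The assertion on sums is clear.

In the polyhedral case, let $x=0$. If $z$ is near $0$ and $b\in B(z)$, then $(z,b)$ lies in a polyhedron $P$ of the graph which meets $\{0\}\times\mathbb R^d$. Hoffman's error bound gives $(0,b')\in P$ with $\|b-b'\|\le C\|z\|$. Applying monotonicity at points of the segment from $(z,b)$ to $(0,b')$, and letting them tend to $(0,b')$, we obtain $\langle b'-b'',z\rangle\ge0$ for all $b''\in B(0)$. So $b'$ is a subgradient at $z$ of the support function of $B(0)$, and (3) holds with $\varepsilon=C\delta$. □

**Lemma 2.1** *Let $z_k\to z$, $\sup_{k,j}f_j(z_k)<\infty$ and $\sup_kr(z_k)<\infty$. Then $z\in D$ and $r(z)\le\liminf_kr(z_k)$. If the $f_j$ are linked, then $f_j(z_k)\to f_j(z)$ for every $j$.*

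*Proof* Lower semicontinuity gives $z\in D$. Let $\xi_k=M(z_k)^\circ$. Since $F(\cdot,y)$ is upper semicontinuous, all weak cluster points of $(\xi_k)$ belong to $M(z)$. This proves the inequality. Moreover,
$$\langle\xi_k,z-z_k\rangle\le F(z_k,z)=\max_j\big(f_j(z)-f_j(z_k)\big)+o(1),$$
and the left side tends to $0$. Every subsequence has a further subsequence along which one index $i$ attains the maximum. Along it, $\limsup f_i(z_k)\le f_i(z)$, so that $f_i(z_k)\to f_i(z)$. Definition 2.1 now applies. □

We next construct a proximal step which improves every criterion. For vector optimization, proximal steps with this requirement were used by Bonnel, Iusem and Svaiter [13]. Here there may be no function to minimize, and the weights come from Ky Fan's inequality.

**Lemma 2.2** *For all $x\in D$ and $h>0$, there exists $z\in D$ such that*
$$(x-z)/h\in M(z),\qquad F_j(z,x)\ge\|z-x\|^2/h,\quad j=1,\dots,n. \tag{4}$$

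*Proof* For $0<\varepsilon<1/n$, let $\Delta_\varepsilon=\{\lambda:\sum_j\lambda_j=1,\ \lambda_j\ge\varepsilon\}$, and write $F_\lambda=\sum_j\lambda_jF_j$ for $\lambda\in\Delta_\varepsilon$. We first find $z_\lambda\in D$ with
$$\langle x-z_\lambda,y-z_\lambda\rangle\le hF_\lambda(z_\lambda,y),\quad\forall y\in D, \tag{5}$$
by the standard argument of [14]. The sets
$$C(y)=\{z:hF_\lambda(y,z)+\langle z-x,z-y\rangle\le0\},\quad y\in D,$$
are weakly compact subsets of $D$. If $z=\sum_i\theta_iy_i$ is a convex combination, then (1) and convexity give $\sum_i\theta_iF_\lambda(y_i,z)\le0$, so $z$ lies in some $C(y_i)$. By the KKM lemma, the sets have a common point $z_\lambda$. For $y_\theta=z_\lambda+\theta(y-z_\lambda)$, convexity of $F_\lambda(y_\theta,\cdot)$ and $z_\lambda\in C(y_\theta)$ yield
$$hF_\lambda(y_\theta,y)\ge(1-\theta)\langle x-z_\lambda,y-z_\lambda\rangle.$$
Letting $\theta\downarrow0$ proves (5).

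Put $G_j(\lambda)=\|z_\lambda-x\|^2/h-F_j(z_\lambda,x)$. Taking $y=x$ in (5), we get $\sum_j\lambda_jG_j(\lambda)\le0$ and
$$\|z_\lambda-x\|^2\le-hF_\lambda(x,z_\lambda)\le C(1+\|z_\lambda-x\|).$$
Thus $z_\lambda$ is bounded and $G_j\ge-C$, uniformly in $\varepsilon$. It follows that $G_j$ and $f_j(z_\lambda)$ are bounded on each $\Delta_\varepsilon$. Adding (5) for $\lambda$ and $\mu$ and using (1), we obtain
$$\|z_\lambda-z_\mu\|^2\le h\sum_j(\lambda_j-\mu_j)F_j(z_\lambda,z_\mu)\le C_\varepsilon\|\lambda-\mu\|.$$
Hence $G_j$ is lsc on $\Delta_\varepsilon$.

The function $\sum_j\mu_jG_j(\lambda)$ is lsc in $\lambda$, affine in $\mu$ and nonpositive on the diagonal. Ky Fan's inequality [15] gives $\lambda^\varepsilon\in\Delta_\varepsilon$ for which it is nonpositive for all $\mu\in\Delta_\varepsilon$. Testing with the vertices of $\Delta_\varepsilon$ shows that $\limsup_{\varepsilon\to0}G_j(\lambda^\varepsilon)\le0$.

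In particular, the values $f_j(z^\varepsilon)$ at $z^\varepsilon=z_{\lambda^\varepsilon}$ stay bounded as $\varepsilon\to0$. Along a sequence, $z^\varepsilon\rightharpoonup z\in D$. By (5) and (1),
$$\|z-z^\varepsilon\|^2+\langle x-z,z-z^\varepsilon\rangle\le h\max_j\big(-F_j(z,z^\varepsilon)\big).$$
The right side has nonpositive upper limit, so $z^\varepsilon\to z$. Upper semicontinuity of $F_j(\cdot,y)$ now gives both parts of (4). □

## 3 Existence of Steepest Descent Trajectories

In this section, we let the step size in Lemma 2.2 tend to zero. Strong convergence is obtained by a device in the spirit of Minty: the scheme is tested against its own weak limit.

**Theorem 3.1** *Suppose that (H) holds, that the $f_j$ are linked, and that every $B_j$ is vortex-free. Then, for each $x_0\in D$, there is a curve $x:[0,\infty)\to D$ with $x(0)=x_0$, belonging to $W^{1,2}(0,\tau;H)$ for all $\tau>0$, with the following properties:*

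(i) *For every $t>0$, the set $M(x(t))$ is nonempty, and the right derivative exists and satisfies $\dot x_+(t)=-M(x(t))^\circ$.*

(ii) *The function $e^{\alpha t}r(x(t))$ is nonincreasing and right continuous on $(0,\infty)$.*

(iii) *If $r(x_0)<\infty$, then (i) and (ii) hold on $[0,\infty)$.*

(iv) *If $B_j=0$, then $f_j(x(t))+\int_0^t\|\dot x\|^2$ is nonincreasing on $[0,\infty)$.*

*Proof* For $0<h\le1$, start from $x^0=x_0$ and obtain $x^k$ from $x^{k-1}$ by Lemma 2.2. Set $v^k=(x^k-x^{k-1})/h$. Then $-v^k\in M(x^k)$, and there are $b_j^k\in B_j(x^k)$ with
$$f_j(x^k)-f_j(x^{k-1})+\langle b_j^k,x^k-x^{k-1}\rangle\le-h\|v^k\|^2. \tag{6}$$

*Step 1: Estimates.* By (4) and (1), $F(x^{k-1},x^k)\le-h(1+\alpha h)\|v^k\|^2$. Since $h\langle\xi,v^k\rangle\le F(x^{k-1},x^k)$ for $\xi\in M(x^{k-1})$, we have
$$(1+\alpha h)\|v^k\|\le r(x^{k-1}),\qquad r(x^k)\le\|v^k\|. \tag{7}$$
Also,
$$\|x^k-x_0\|^2-\|x^{k-1}-x_0\|^2\le2h\langle v^k,x^k-x_0\rangle\le2h\max_j\big(-F_j(x_0,x^k)\big)\le Ch(1+\|x^k-x_0\|).$$
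Fix $\tau>0$. Summation shows that the $x^k$ with $kh\le\tau+1$ are bounded independently of $h$. Hence the $b_j^k$ are bounded, and the $f_j(x^k)$ are bounded below. By (6) and Young's inequality,
$$f_j(x^k)\le C_\tau,\qquad\sum_{i\le k}h\|v^i\|^2\le C_\tau,\qquad\|v^k\|^2\le\frac{C_\tau}{kh}, \tag{8}$$
where the last bound uses (7).

Let $x_h$ be the piecewise affine interpolant. On $((k-1)h,kh]$, put $\bar x_h=x^k$ and $\dot x_h=v^k$, and let $\bar x_h(0)=x_0$. Then $\|x_h-\bar x_h\|\le C_\tau\sqrt h$ on $[0,\tau]$. Along a sequence $h\to0$, we have $x_h\rightharpoonup x$ in $W^{1,2}(0,\tau;H)$ for every $\tau$. Thus $\bar x_h(t)\rightharpoonup x(t)$ for every $t$, and $f_j(x(t))\le C_\tau$ on $[0,\tau]$.

By Helly's theorem, we may also assume that $\|\dot x_h(t)\|\to\rho(t)$ for every $t>0$. By (7) and (8), the function $e^{\alpha t}\rho(t)$ is nonincreasing and at most $r(x_0)$, and $\|x(t)-x(s)\|\le\int_s^t\rho$.

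*Step 2: Strong convergence.* We have
$$\tfrac12\|x_h(t)-x(t)\|^2=\int_0^t\langle\dot x_h,\bar x_h-x\rangle+\int_0^t\langle\dot x_h,x_h-\bar x_h\rangle-\int_0^t\langle\dot x,x_h-x\rangle .$$
The last two integrals tend to $0$. Since $-\dot x_h\in M(\bar x_h)$, the first integrand satisfies
$$\langle\dot x_h,\bar x_h-x\rangle\le F(\bar x_h,x)\le\max_j\big(-F_j(x,\bar x_h)\big).$$
The right side is uniformly bounded above on $[0,t]$. Its pointwise upper limit is nonpositive, by weak lower semicontinuity. Fatou's lemma gives $x_h(t)\to x(t)$ in norm. By (7), (8) and Lemma 2.1,
$$r(x(t))\le\rho(t),\qquad f_j(\bar x_h(t))\to f_j(x(t)),\quad\forall t>0. \tag{9}$$
The second relation is trivial at $t=0$.

*Step 3: The descent inequality.* Fix $s>0$, or $s=0$ if $r(x_0)<\infty$. Let $\varepsilon>0$, and take $\delta$ from Definition 2.2 at $x(s)$, valid for all $B_j$. Let $t>s$ satisfy $\int_s^t\rho<\delta$, and write $\bar x_h(s)=x^p$ and $\bar x_h(t)=x^q$. For small $h$, inequality (3) applies to the closed chain
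$$x(s),\ x^p,\ x^{p+1},\dots,\ x^q,\ x(s),$$
whose length is at most $2\int_s^t\rho+o(1)$. Use $b_j^k$ at $x^k$, with $b_j^0\in B_j(x_0)$ arbitrary, and any $b\in B_j(x(s))$ at the last point. The first term of (3) tends to $0$, so
$$\langle b,x(t)-x(s)\rangle\le\liminf_{h\to0}\sum_{k=p+1}^q\langle b_j^k,x^k-x^{k-1}\rangle+2\varepsilon\int_s^t\rho .$$
Summing (6), and using (9) and Fatou's lemma, we obtain
$$F(x(s),x(t))\le-\int_s^t\rho^2+2\varepsilon\int_s^t\rho. \tag{10}$$

*Step 4: The velocity.* Let $\rho_+=\lim_{t\downarrow s}\rho(t)$. By (9) and Lemma 2.1, the vector $\xi=M(x(s))^\circ$ exists and $\|\xi\|\le\rho_+$. The quotients $w_t=(x(t)-x(s))/(t-s)$ satisfy $\|w_t\|\le\rho_+$. Since $\varepsilon$ is arbitrary, (10) gives $\limsup_{t\downarrow s}\langle\xi,w_t\rangle\le-\rho_+^2$. Consequently,
$$\limsup_{t\downarrow s}\|w_t+\xi\|^2\le\|\xi\|^2-\rho_+^2\le0 .$$
Hence $w_t\to-\xi$ and $r(x(s))=\rho_+$. This proves (i)–(iii), and also $\|\dot x\|=\rho$ a.e. Statement (iv) follows by summing (6) and using (9). □

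**Corollary 3.1** *In case (2), let the $B_j$ satisfy (H) and be vortex-free. Then SDF has a Lipschitz solution on $[0,\infty)$ for every $x_0\in K$. In particular, this holds for $T_j=\partial g_j$, with arbitrary continuous convex functions $g_j$ on an arbitrary real Hilbert space.*

*Proof* Apply Proposition 2.1(i) and Theorem 3.1(iii). □

**Remark 3.1** Corollary 3.1 removes the restriction on the dimension in [12], and the $g_j$ need not be bounded on bounded sets. Theorem 3.1 also covers criteria whose domains have empty interior. Examples in $L^2(\Omega)$ are the total variation plus different continuous convex fidelity terms, and the energies of different symmetric uniformly elliptic operators on $H_0^1(\Omega)$.

## 4 Nonexistence of Steepest Descent Trajectories

In this section, we show that neither structural assumption of Theorem 3.1 can be removed. In both examples, a trajectory must leave an axis immediately, while a differential inequality prevents it from doing so. Below, $C$ denotes a constant which may change from line to line.

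**Theorem 4.1** *There exist maximal monotone mappings $T_1,T_2:\mathbb R^6\to2^{\mathbb R^6}$, strongly monotone and with nonempty compact convex values, such that SDF with $K=\mathbb R^6$ and $x_0=0$ has no solution on any interval $[0,\tau]$, $\tau>0$.*

*Proof* *Step 1: Construction.* Write $x=(s,c,y_1,y_2)\in\mathbb R^2\times\mathbb C^2$, with the real inner product. Let $\omega(s)$ be the distance from $s$ to the complement of $\bigcup_{l\ge1}(9\cdot10^{-l},10\cdot10^{-l})$. Let $a_k=4^{-k}$, and consider the open tubes
$$U_k=\{(s,c,y)\in\mathbb R^2\times\mathbb C:\ |s|<1,\ a_k/3<c<3a_k,\ |y|<a_k^2\},\quad k\ge1 .$$
For $\nu=1,2$, define
$$V_\nu(s,c,y)=\big(0,0,\ i\,\omega(s)y/a_k^2\big)\quad\text{on }U_k,\quad k\equiv\nu\ (\mathrm{mod}\ 2), \tag{11}$$
and $V_\nu(s,c,0)=0$ for $|s|,|c|<1$. On this domain,
$$\langle V_\nu(p)-V_\nu(p'),p-p'\rangle\ge-200\|p-p'\|^2. \tag{12}$$
Indeed, the left side vanishes if $y=0$ or $y'=0$. Within one tube, its absolute value is at most $|s-s'||y-y'|$. For tubes $U_k$ and $U_{k'}$ with $k'\ge k+2$, its absolute value is at most $4a_k^2$, while $|c-c'|\ge a_k/7$.

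A monotone mapping has a maximal monotone extension whose range lies in the closed convex hull of the original range; apply [16, Theorem 21.9] to its inverse. If this range is bounded, the extension is everywhere defined. We extend $V_\nu+200I$ in this way and subtract $200I$, keeping the name $V_\nu$. Inequality (12) persists. Since (11) is continuous on the open tubes, it remains the only value there.

Let $V(x)$ be the sum of $V_1(s,c,y_1)$ and $V_2(s,c,y_2)$, each placed in its own coordinates of $\mathbb R^6$. For $x$ near $0$, every $v=(v^s,v^c,v^1,v^2)\in V(x)$ satisfies
$$\|v\|\le C,\qquad\langle v^\nu,y_\nu\rangle\ge-200|y_\nu|^2,\qquad|v^s|+|v^c|\le C(|y_1|+|y_2|)^{1/2}. \tag{13}$$
For the second estimate, take $p'=(s,c,0)$ in (12). For the third, take $p'=(s',c',0)$ with $(s',c')$ at distance $|y_\nu|^{1/2}$ from $(s,c)$, in every direction. If $y_\nu=0$, let this distance tend to $0$.

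Put $L=1000$, $e=(1,-1,0,0)$, $\gamma(c)=\min\{c^2,1\}$ and
$$A(x)=Lx-(1,0,\gamma(c),\gamma(c)),\qquad T_1=A+V,\qquad T_2=A+2V+\omega(s)^5e .$$
The mapping $V+400I$ is maximal monotone and everywhere defined. The terms in $\gamma$ and $\omega$ have total Lipschitz constant at most $5$. Hence $T_1$ and $T_2$ have the stated monotonicity and values. As $V(x)$ is convex,
$$T_0(x)=\{A(x)+v+\lambda(v+\omega^5e):\ v\in V(x),\ 0\le\lambda\le1\}.$$

*Step 2: A trajectory must leave the axis.* Suppose that a solution exists, and shorten its interval as needed. For a.e. $t$, there are $v\in V(x)$ and $\lambda\in[0,1]$ with
$$\begin{aligned}\dot s&=1-Ls-(1+\lambda)v^s-\lambda\omega^5,\\ \dot c&=\lambda\omega^5-Lc-(1+\lambda)v^c,\\ \dot y_\nu&=c^2-Ly_\nu-(1+\lambda)v^\nu .\end{aligned}$$
By (13), $\dot s=1+o(1)$ as $t\to0$, and $\frac d{dt}|y_\nu|\le c^2$. With $m(t)=\max_{[0,t]}|c|$, we get $|y_\nu|\le tm^2$ and $\dot c\ge-Cm$. Thus $c(t)\ge c(t')-Ct\,m(t)$ for $t'\le t$.

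Taking $t'=0$ shows that, for small $t$, the maximum defining $m(t)$ is attained where $c\ge0$. Taking $t'$ at this maximum then gives $c(t)\ge(1-Ct)m(t)$. Therefore,
$$c\ge0,\qquad|y_\nu|\le(1+o(1))tc^2,\qquad|v^s|+|v^c|\le Cc,\qquad|\dot c-\lambda\omega^5|\le Cc. \tag{14}$$

Assume that $c(t_1)=0$ for some $t_1>0$. Then $c=y_1=y_2=0$ on $[0,t_1]$, so $\lambda\omega^5=0$ and $\dot x=-A(x)$ a.e. there. But $A+\omega^5e\in T_2(x)$, and
$$\langle A+\omega^5e,A\rangle=\|A\|^2-\omega^5(1-Ls)<\|A\|^2$$
whenever $\omega(s)>0$. At such times $A(x)$ is not the element of least norm of $T_0(x)$, a contradiction. Hence $c(t)>0$ for $t>0$.

*Step 3: It cannot leave the axis.* Let $\sigma=10^{-l}$ with $l$ large, and let $[t_0,t_1]$ be the time interval in which $s$ runs from $\sigma$ to $10\sigma$. We prove that $|\dot c|\le Cc$ a.e. on $[t_0,t_1]$, with $C$ independent of $l$.

Put $c_0=c(t_0)$. Choose $k$ with $a_k/2\le c_0\le2a_k$, and let $\nu\equiv k\pmod 2$. Let $[t_0,t']$ be the largest initial subinterval of $[t_0,t_1]$ on which $0.9c_0\le c\le1.1c_0$. By (14), $(s,c,y_\nu)\in U_k$ on this subinterval, so $v^\nu=i\omega y_\nu/a_k^2$.

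While $s\le9\sigma$, we have $\omega=0$. Hence $|\dot c|\le Cc$, $c=(1+o(1))c_0$ and $\dot y_\nu=c^2-Ly_\nu$. In particular, $s$ reaches $9\sigma$ before time $t'$. Since $|y_\nu(t_0)|\le(1+o(1))\sigma c_0^2$, at that moment
$$|y_\nu|\ge(7-o(1))\sigma c_0^2\ge6\sigma c_0^2.$$
The remaining time is at most $2\sigma$. As $v^\nu\perp y_\nu$, we have $\frac d{dt}|y_\nu|\ge-2c_0^2$ up to time $t'$. It follows that $|y_\nu|\ge2\sigma c_0^2\ge\sigma a_k^2/2$ in this second phase, and so $\|v\|\ge\omega\sigma/2$.

If $\lambda>0$, minimality of the norm with respect to $\lambda$, for fixed $v$, gives $\langle v+\omega^5e,A+v\rangle\le0$. By (13) and (14), $|\langle v,A\rangle|\le Cc$. Hence $\|v\|^2\le C(c+\omega^5)$. Since $\omega\le\sigma$,
$$\omega^5\le\sigma\,(\omega\sigma)^2\le C\sigma(c+\omega^5),$$
which yields $\omega^5\le c$ for large $l$. Thus $\lambda\omega^5\le c$ in all cases, and (14) gives $|\dot c|\le Cc$ on $[t_0,t']$. For large $l$, this forces $t'=t_1$.

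These intervals cover all small positive times. Since $c(0)=0$, Gronwall's lemma gives $c=0$ near $t=0$, contrary to Step 2. □

**Corollary 4.1** *There are two mappings with the same monotonicity and value properties for which SDF has no solution on $[0,\infty)$ from any point of a nonempty open set.*

*Proof* Write $u=(c,y_1,y_2)$, and add to both mappings the subdifferential of the convex function $(\|u\|-s)_+^2$. Near the origin, $1/2\le\dot s\le2$. Using (12) with $p'=(s,0,0)$, we find that a.e. where $u\ne0$,
$$\tfrac d{dt}\|u\|\le\omega(s)^5-2(\|u\|-s)_+ .$$
Hence a solution which starts with $s<0$ small and $\|u\|<s^2/2$ passes through the origin. For a short time afterwards, $\|u\|\le\int\omega^5<s$, so the added term vanishes. This contradicts Theorem 4.1. □

We now turn to extended-valued objectives, with $B_1=B_2=0$.

**Theorem 4.2** *There exist a strongly convex quadratic function $f_1$ and a proper, lsc, strongly convex function $f_2$ on $\mathbb R^4$, with $\partial f_2(0)\ne\emptyset$, such that*
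$$\dot x=-M(x)^\circ\ \text{ a.e.},\qquad x(0)=0,$$
*has no absolutely continuous solution on any interval $[0,\tau]$, $\tau>0$.*

*Proof* *Step 1: Construction.* Write $x=(s,c,y,z)$. Let $q(y,z)=y^2/(4z)$ for $z>0$, $q(0,0)=0$, and $q=+\infty$ elsewhere. This function is convex, lsc and positively homogeneous. Let
$$\beta(s)=-e^{-1/s}\big(2+\sin(s^{-2})\big)\ \text{ for }s>0,\qquad\beta(s)=0\ \text{ for }s\le0.$$
Then $\beta$ is smooth with bounded second derivative, $\beta<0$ on $(0,\infty)$, and $\beta'$ takes positive values arbitrarily near $0$. With $L=2+\sup|\beta''|$, the functions
$$f_1=\tfrac L2\|x\|^2-s+z-cy,\qquad f_2=f_1+k+q,\qquad\text{where }k=\beta(s)-c,$$
are strongly convex, and $\partial f_2(0)\neq\emptyset$.

Suppose that a solution exists on $[0,\tau]$, with $\tau$ small. It is Lipschitz, since $\nabla f_1(x)\in M(x)$. Where $z>0$, the set $M(x)$ is the segment $[\nabla f_1,\nabla f_2]$. With $p=y/z$ and some $\lambda\in[0,1]$, we have a.e. there
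$$\begin{aligned}\dot s&=1-Ls-\lambda\beta'(s),&\dot c&=y-Lc+\lambda,\\ \dot y&=c-Ly-\lambda p/2,&\dot z&=-1-Lz+\lambda p^2/4 .\end{aligned} \tag{15}$$
By minimality of the norm, $\dot k+\dot q\ge0$ if $\lambda>0$, and $\dot k+\dot q\le0$ if $\lambda=0$.

At a.e. time with $z=0$, we have $y=\dot y=\dot z=0$. The directional derivative of $F(x,\cdot)$ at $x$ is then lsc, so it is the support function of $M(x)$. Thus $\dot x$ minimizes
$$d\mapsto\langle\nabla f_1,d\rangle+\big(\langle\nabla k,d\rangle+q(d_y,d_z)\big)_++\tfrac12\|d\|^2. \tag{16}$$
Varying $(d_s,d_c)$ shows that the first two equations of (15) still hold for some $\lambda\in[0,1]$, and that $\dot k\le0$ if $\lambda=0$. In particular, $\dot s\ge1/2$ a.e.

*Step 2: Signs.* Where $y<0$, (15) gives $\dot y\ge c-Ly$ a.e. Since also $\dot c\ge y-Lc$, the sum $c_-^2+y_-^2$ of the squared negative parts is nonincreasing. Hence $c,y\ge0$. Where $z>y$, we have $0\le p<1$ and $\dot z-\dot y\le-1/4$. Therefore $z\le y$ throughout, and $p\ge1$ where $z>0$.

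The function $e^{Lt}c$ is nondecreasing. If $c(t_1)=0$ for some $t_1>0$, then $c=y=z=0$ and $\lambda=0$ a.e. on $[0,t_1]$. Then $\beta(s(t))$ is nonincreasing, which is false. Thus $c(t)>0$ for $t>0$.

If $z>0$ and $\lambda=0$, then (15) gives
$$\dot q=pc/2+p^2(1-Lz)/4\ge1/8,$$
while $\dot k=o(1)$ as $t\to0$. This contradicts $\dot k+\dot q\le0$. Consequently, $k+q$ is nondecreasing on every interval where $z>0$.

*Step 3: We have $z>0$ on $(0,\tau]$.* At a.e. time with $\dot k<0$, we have $z>0$. Indeed, if $z=0$, adding $(0,0,\varepsilon,\varepsilon^{3/2})$ to $\dot x$ changes (16) by $-c\varepsilon+O(\varepsilon^{3/2})$, which is negative for small $\varepsilon>0$.

Along the solution, $k(0)=0$ and $k(t)<0$ for $t>0$. The Lipschitz function $m(t)=\max_{[t,\tau]}k$ therefore satisfies $m(0)=0>m(t)$ for $t>0$. It is locally constant where $m>k$. So each interval $(0,\delta)$ contains a set of positive measure on which $m=k$ and $\dot k=\dot m<0$. We can thus choose $t'>0$, arbitrarily small, with
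$$z(t')>0,\qquad k(t)\le k(t'),\quad\forall t\in[t',\tau].$$

Assume that $z$ has a first zero $t''\in(t',\tau]$. By Step 2, $q\ge q(t')>0$ on $[t',t'')$. Also, $q$ is bounded there, because $f_2$ is nonincreasing. Hence $y\to0$ and $p=4q/y\to\infty$ as $t\uparrow t''$. Boundedness of $\dot z$ implies boundedness of $\lambda p^2$, so $\lambda p\to0$. By (15) and $c(t'')>0$, we get $\dot y>0$ a.e. just before $t''$. This is impossible, since $y>0$ and $y\to0$. As $t'$ is arbitrarily small, the assertion follows.

Now (15) holds a.e. on $[0,\tau]$ with $p\ge1$, and so
$$\dot c+2\dot y=(2-L)c+(1-2L)y+\lambda(1-p)\le0 .$$
Hence $c=0$, contrary to Step 2. □

**Remark 4.1** Both examples satisfy (H). In Theorem 4.1, the functions $f_j=0$ are linked. In Theorem 4.2, the mappings $B_j=0$ are vortex-free. Thus neither assumption of Theorem 3.1 suffices without the other. We do not claim that they are necessary for each individual problem, or that the dimensions $6$ and $4$ are minimal.

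## 5 Applications to Error Bounds for Gap Functions

In this section, we return to case (2). An error bound estimates the distance to $S$. The flow allows us to estimate the length of a path to $S$ along which every criterion improves. Besides $r$, we use the gap function
$$p_{T_0}(x)=\inf_{\xi\in T_0(x)}\sup_{y\in K}\langle\xi,x-y\rangle$$
of [3, 4]. When all $B_j$ vanish, we also use
$$u(x)=\sup_{y\in K}\min_j\big(g_j(x)-g_j(y)\big),$$
which vanishes exactly on $S$ and satisfies $0\le u\le p_{T_0}$.

**Theorem 5.1** *Under the assumptions of Corollary 3.1, let $x(\cdot)$ be a trajectory given by Theorem 3.1, and let $\ell$ be its length. In each of the following cases, $x(t)$ converges in norm to some $x_\infty\in S$, so that $d(x_0,S)\le\ell$.*

(i) *If every $B_j$ is strongly monotone with modulus $\alpha>0$, then*
$$\ell\le r(x_0)/\alpha,\qquad\|x(t)-x_\infty\|\le e^{-\alpha t}r(x_0)/\alpha .$$
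*If, in addition, $K$ is bounded, then $p_{T_0}(x(t))\le e^{-\alpha t}r(x_0)\operatorname{diam}K$.*

(ii) *If all $B_j$ vanish, $u(x_0)<\infty$, and $r\ge\kappa u^\theta$ on $K\setminus S$ for some $\kappa>0$ and $\theta\in[0,1)$, then*
$$\ell\le\frac{u(x_0)^{1-\theta}}{\kappa(1-\theta)}\le\frac{p_{T_0}(x_0)^{1-\theta}}{\kappa(1-\theta)} .$$

*Proof* (i) Integrate $\|\dot x(t)\|\le e^{-\alpha t}r(x_0)$. For the last estimate, write $M(x)^\circ=\xi+\eta$ with $\xi\in T_0(x)$ and $\eta\in N_K(x)$. Then $\langle\xi,x-y\rangle\le r(x)\|x-y\|$ for all $y\in K$.

(ii) We use the classical Łojasiewicz length argument; see [17]. By Theorem 3.1(iv), $u(x(t))+\int_0^tr(x)^2$ is nonincreasing. Hence, a.e. where $u(x(t))>0$,
$$-\tfrac d{dt}u(x(t))^{1-\theta}\ge(1-\theta)u^{-\theta}r^2\ge\kappa(1-\theta)\|\dot x\|.$$
Where $u(x(t))=0$, the velocity vanishes. The total decrease of a nonincreasing function is at least the integral of minus its derivative, and the bound follows.

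In both cases, the length is finite, so $x(t)$ converges to a point $x_\infty\in K$. The nonincreasing integrable function $r(x(t))$ tends to $0$. Lemma 2.1 gives $r(x_\infty)=0$, that is, $x_\infty\in S$. □

**Remark 5.1** Statement (i) requires no monotonicity of $T_0$ or of the union of the components, and $S$ need not be a singleton. For example, $T_j(x)=x-a_j$ on $K=H$ gives $S=\operatorname{conv}\{a_1,\dots,a_n\}$.
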